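\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}

\begin{document}

\begin{center}
{\large \bf A short proof of optimality for Gaussian graphical model selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} The graph of a Gaussian random vector joins two coordinates when they are dependent given all the others. Kalyagin, Koldanov, Koldanov and Pardalos proved that, for additive losses, thresholding the sample partial correlations has the smallest risk among unbiased procedures for selecting this graph. Their proof rests on the Wishart density, on the general theorem on unbiased tests in multiparameter exponential families, and on a determinant calculation that identifies the resulting test. We give a short self-contained proof that needs none of the three. We work under a single distribution, the standard Gaussian, and compare the likelihood ratio with one of its chords. The power lost by an unbiased competitor then appears as the expectation of a nonnegative function. This one identity gives the unbiasedness of the procedure, the comparison of both types of errors, and the case of equality.

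\section{Introduction}

A Gaussian graphical model records which pairs of coordinates of a Gaussian vector are conditionally dependent. Gaussian graphical model selection (GGMS) is the task of recovering this graph from a sample. Procedures that test each possible edge are surveyed in \cite{Drton_2007}. A selected graph can contain false edges (Type I errors) and can miss true ones (Type II errors). Kalyagin, Koldanov, Koldanov and Pardalos \cite{Kalyagin_2017} showed that, for a fixed sample size, the partial correlation tests minimize a weighted sum of the expected numbers of these errors among all unbiased procedures; see also \cite{Kalyagin_2019}. Our goal is a simpler proof of this theorem.

The proof in \cite{Kalyagin_2017} reduces the problem to a single edge by the method of Lehmann \cite{Lehmann_1957}. The hard part, that the partial correlation test is uniformly most powerful unbiased (UMPU), is taken from \cite{Koldanov_2017}. There Theorem 4.4.1 of \cite{Lehmann_2005} is applied to the Wishart density, two integral equations are solved for the conditional critical values, and the determinant identities of Laplace and Sylvester convert the answer into a partial correlation. The shortest alternative known to us replaces these calculations by Theorem 5.1.1 of \cite{Lehmann_2005}, as is done for the ordinary correlation in Section 5.13 of that book. This route still depends on Theorem 4.4.1. It therefore requires a reduction by sufficiency, the conditional distributions of an exponential family, the existence of an optimal two-sided test in each conditional problem, and the measurability of the test assembled from them.

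We do not construct an optimal test. We compare the given test directly with an arbitrary unbiased one, and all the steps just listed become unnecessary. The deepest tool left is the uniqueness of the Fourier transform. The ideas we keep are classical. Deriving conditional moment conditions from unbiasedness is due to Lehmann and Scheff\'e \cite{Lehmann_1955}. The geometry of residuals goes back to Fisher \cite{Fisher_1924} and is used for graphical models in \cite{Lin_2023}. The use of a statistic that is affine in one sufficient statistic and independent of the others is the idea behind Theorem 5.1.1 of \cite{Lehmann_2005}. Subtracting a chord is the Neyman--Pearson sign argument with explicit multipliers, and is also standard for convex inequalities \cite{Karlin_1963}. Our contribution is a complete proof from these elementary pieces alone.

Section \ref{problem} fixes the notation, and Section \ref{decision} reduces unbiasedness to single edges. Section \ref{individual} contains the comparison of tests, which is the core of the proof. Section \ref{optimal} deduces the theorems of \cite{Kalyagin_2017}, and Section \ref{remarks} notes two extensions.

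\section{Problem statement}\label{problem}

We observe $n$ independent copies of $X=(X_1,\ldots,X_p)\sim N(\mu,\Sigma)$, where $n>p\geq 2$. The parameter $\theta=(\mu,\Sigma)$ ranges over the set $\Omega$ of all pairs with $\mu\in\mathbb{R}^p$ and $\Sigma$ positive definite. Write $\Sigma^{-1}=(\sigma^{k,l})$. The pair $(i,j)$, $i\neq j$, is an edge of the graphical model exactly when $\sigma^{i,j}\neq 0$. The individual hypotheses are thus
$$
h_{i,j}:\sigma^{i,j}=0 \quad\mbox{vs}\quad k_{i,j}:\sigma^{i,j}\neq 0 .
$$
A test is a measurable function $\varphi$ of the sample with values in $[0,1]$. It is {\em unbiased at level $\alpha$} for $h_{i,j}$ if
\begin{equation}\label{unbiased}
E_\theta\varphi\leq\alpha \ \mbox{ when } \sigma^{i,j}=0,\qquad
E_\theta\varphi\geq\alpha \ \mbox{ when } \sigma^{i,j}\neq 0 .
\end{equation}

Let $x_k\in\mathbb{R}^n$ be the vector of observations of $X_k$, and let $x_0=(1,\ldots,1)$. Since $n>p$, we may discard a null set and assume that $x_0,\ldots,x_p$ are linearly independent. For a given pair $i\neq j$, let $\Pi$ be the orthogonal projection onto
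$$
V=\mbox{span}\{x_k:\ 0\leq k\leq p,\ k\neq i,j\},\qquad \dim V=p-1 .
$$
The sample partial correlation is the cosine of the angle between the residuals $e_i=x_i-\Pi x_i$ and $e_j=x_j-\Pi x_j$:
$$
r^{i,j}=\frac{\langle e_i,e_j\rangle}{|e_i|\,|e_j|}.
$$
The {\em partial correlation test} of level $\alpha$ is
\begin{equation}\label{test}
\varphi^*_{i,j}=\mathbf{1}\{|r^{i,j}|\geq c\},\qquad c=1-2z,
\end{equation}
where $z$ is the $(\alpha/2)$-quantile of $Be(\frac{n-p}{2},\frac{n-p}{2})$. For $0<\alpha<1$ one has $0<c<1$.

\section{Multiple decision approach}\label{decision}

Let $\mathcal{G}$ be the set of adjacency matrices of simple undirected graphs on $p$ vertices. For $S\in\mathcal{G}$, let $\Omega_S$ be the set of parameters whose graph is $S$. A procedure $\delta$ is a measurable map from the sample space to $\mathcal{G}$. Its entries $\varphi_{i,j}=\varphi_{j,i}$ are tests of the hypotheses $h_{i,j}$. The additive loss from selecting $Q=(q_{i,j})$ in place of $S=(s_{i,j})$ is
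\begin{equation}\label{loss}
w(S,Q)=\sum_{i\neq j}\big[a_{i,j}(1-s_{i,j})q_{i,j}+b_{i,j}s_{i,j}(1-q_{i,j})\big],
\end{equation}
with $a_{i,j},b_{i,j}>0$. Put $\alpha_{i,j}=b_{i,j}/(a_{i,j}+b_{i,j})$, and let $\delta^{ou}$ be the procedure whose entries are the tests (\ref{test}) of levels $\alpha_{i,j}$. We assume $\alpha_{i,j}=\alpha_{j,i}$, as is necessary for $\delta^{ou}$ to take values in $\mathcal{G}$.\footnote{One of $a_{i,j}$, $b_{i,j}$ may also be zero. Then $\alpha_{i,j}\in\{0,1\}$, and both $\varphi^*_{i,j}$ and every unbiased test equal $\alpha_{i,j}$ almost surely, so there is nothing to compare for this pair.}

For all $S$ and $\theta$ set $Risk(S,\theta;\delta)=E_\theta w(S,\delta)$. The procedure $\delta$ is {\em $w$-unbiased} if
$$
Risk(S,\theta;\delta)\leq Risk(S',\theta;\delta)\quad\mbox{for all } S,S'\in\mathcal{G},\ \theta\in\Omega_S .
$$
The next statement is the reduction used in \cite{Lehmann_1957} and \cite{Kalyagin_2017}.

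\begin{teo}\label{reduction}
A procedure is $w$-unbiased if and only if each of its entries $\varphi_{i,j}$ is unbiased at level $\alpha_{i,j}$.
\end{teo}

\noindent
{\bf Proof.} Taking expectations in (\ref{loss}) gives
$$
Risk(S,\theta;\delta)=\sum_{i\neq j}a_{i,j}E_\theta\varphi_{i,j}
+\sum_{i\neq j}(a_{i,j}+b_{i,j})(\alpha_{i,j}-E_\theta\varphi_{i,j})\,s_{i,j}.
$$
For fixed $\theta$ this is an affine function of the free variables $s_{i,j}\in\{0,1\}$, $i<j$. It is minimal at the graph of $\theta$ if and only if $\alpha_{i,j}-E_\theta\varphi_{i,j}$ is nonpositive on the edges of that graph and nonnegative on the other pairs. This is (\ref{unbiased}). \hfill$\Box$

\section{Uniformly most powerful unbiased tests for individual hypotheses}\label{individual}

Fix $i<j$ and $0<\alpha<1$, and write $r=r^{i,j}$, $\varphi^*=\varphi^*_{i,j}$. Let $P_0$ and $E_0$ refer to the parameter $(0,I)$. Dividing one Gaussian density by the other gives the likelihood ratio
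$$
L_\theta=\frac{dP_\theta}{dP_0}=C(\theta)\exp\Big(\sum_{k=1}^p\big[(\Sigma^{-1}\mu)_k\langle x_0,x_k\rangle
+\tfrac{1-\sigma^{k,k}}{2}|x_k|^2\big]-\sum_{1\leq k<l\leq p}\sigma^{k,l}\langle x_k,x_l\rangle\Big),
$$
with $C(\theta)>0$. Put $U=\langle x_i,x_j\rangle$, and collect the other inner products in this formula, including the $|x_k|^2$, into a vector $T$. Then
$$
L_\theta=C(\theta)\,e^{\eta\cdot T+\lambda U},\qquad \lambda=-\sigma^{i,j}.
$$
Since $\Sigma^{-1}\mu$ is an arbitrary vector and $\Sigma^{-1}$ is an arbitrary positive definite matrix, $(\eta,\lambda)$ ranges over an open set containing the origin.

We use the uniqueness of the Laplace transform in the following form. If $Ye^{\eta\cdot T}$ is integrable for $|\eta|<\varepsilon$, then
\begin{equation}\label{laplace}
E_0[Ye^{\eta\cdot T}]=0 \ \mbox{ for all } |\eta|<\varepsilon
\quad\Longrightarrow\quad E_0[Y\mid T]=0 .
\end{equation}
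Indeed, the expectation on the left is holomorphic for $|\mbox{Re}\,\eta|<\varepsilon$, so it also vanishes for all imaginary $\eta$. The finite signed measure $D\mapsto E_0[Y\mathbf{1}\{T\in D\}]$ thus has zero Fourier transform, and is zero.

\begin{teo}\label{umpu}
Let $\varphi$ be unbiased at level $\alpha$ for $h_{i,j}$. If $\sigma^{i,j}=0$, then $E_\theta\varphi^*=E_\theta\varphi$. If $\sigma^{i,j}\neq 0$, then $E_\theta\varphi^*\geq E_\theta\varphi$, with equality only if $\varphi=\varphi^*$ almost surely. Moreover, $\varphi^*$ is itself unbiased at level $\alpha$.
\end{teo}

\noindent
{\bf Proof.} We show that $\psi=\varphi$ and $\psi=\varphi^*$ both satisfy
\begin{equation}\label{moments}
E_0[\psi-\alpha\mid T]=0,\qquad E_0[(\psi-\alpha)U\mid T]=0,
\end{equation}
and then subtract a chord from $L_\theta$.

\medskip\noindent
{\em Step 1: the test $\varphi$.} For $(\eta,\lambda)$ near the origin consider
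$$
F(\eta,\lambda)=E_0[(\varphi-\alpha)e^{\eta\cdot T+\lambda U}]=\frac{E_\theta\varphi-\alpha}{C(\theta)}.
$$
It can be differentiated in $\lambda$ under the expectation, because $|U|e^{\lambda U}\leq\varepsilon^{-1}(e^{2\varepsilon U}+e^{-2\varepsilon U})$ for $|\lambda|\leq\varepsilon$. By (\ref{unbiased}), $F\leq 0$ for $\lambda=0$ and $F\geq 0$ for $\lambda\neq 0$. Hence $F$ and $\partial F/\partial\lambda$ both vanish at $\lambda=0$. Now (\ref{laplace}), with $Y=\varphi-\alpha$ and with $Y=(\varphi-\alpha)U$, gives (\ref{moments}).

\medskip\noindent
{\em Step 2: the test $\varphi^*$.} Splitting $x_i$ and $x_j$ along $V$ and $V^\perp$ gives
$$
U=m+d\,r,\qquad m=\langle\Pi x_i,\Pi x_j\rangle,\quad d=|e_i|\,|e_j|>0 .
$$
Both $m$ and $d$ are functions of $T$. Indeed, the normal equations express through $T$ the coefficients of $\Pi x_i$ and $\Pi x_j$ in the basis $(x_k)_{k\neq i,j}$ of $V$, and $|e_k|^2=|x_k|^2-|\Pi x_k|^2$ for $k=i,j$.

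Under $P_0$, condition on all $x_k$ with $k\neq i$. This fixes $V$ and $e_j$, while $e_i$ is a standard Gaussian vector in $V^\perp$, independent of $\Pi x_i$. The direction $e_i/|e_i|$ is therefore uniform on the unit sphere of $V^\perp$ and independent of $(\Pi x_i,|e_i|)$. But $T$ depends on $x_i$ only through $(\Pi x_i,|e_i|)$. Hence $r$ is independent of $T$, and is distributed as one coordinate of a uniform unit vector in $\mathbb{R}^{n-p+1}$. Its density is proportional to $(1-t^2)^{(n-p-2)/2}$ on $(-1,1)$, that is, $(1+r)/2\sim Be(\frac{n-p}{2},\frac{n-p}{2})$.

Thus $E_0[\varphi^*-\alpha]=0$ by the choice of $c$, and $E_0[(\varphi^*-\alpha)r]=0$ by symmetry. By independence both equations also hold given $T$. Together with $U=m+d\,r$ they give (\ref{moments}).

\medskip\noindent
{\em Step 3: the chord.} Fix any $\theta\in\Omega$. For each value of $T$, let $u\mapsto A+Bu$ be the line that meets the convex function $u\mapsto C(\theta)e^{\eta\cdot T+\lambda u}$ at the two points $u=m\pm cd$. Its coefficients $A$ and $B$ are explicit functions of $T$. If $U$ lies strictly between the two points, then $\varphi^*=0$ and $L_\theta\leq A+BU$. Otherwise $\varphi^*=1$ and $L_\theta\geq A+BU$. In both cases
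$$
(\varphi^*-\varphi)(L_\theta-A-BU)=|\varphi^*-\varphi|\,|L_\theta-A-BU| .
$$
Integrate this with respect to $P_0$ over the event $\{|A|+|B|\leq N\}$, which is determined by $T$. By (\ref{moments}) the terms containing $A$ and $B$ on the left contribute zero. Let $N\to\infty$, using dominated convergence on the left and monotone convergence on the right. The result is
\begin{equation}\label{identity}
E_\theta\varphi^*-E_\theta\varphi=E_0\big[\,|\varphi^*-\varphi|\,|L_\theta-A-BU|\,\big]\geq 0 .
\end{equation}
If $\lambda=0$, the convex function is constant and equals its chord, so (\ref{identity}) vanishes. If $\lambda\neq0$, it is strictly convex, so $L_\theta\neq A+BU$ outside the null event $\{|r|=c\}$. Then (\ref{identity}) vanishes only if $\varphi=\varphi^*$ almost surely. Finally, comparison with the unbiased test $\varphi\equiv\alpha$ shows that $\varphi^*$ is unbiased. \hfill$\Box$

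\section{Optimal multiple decision procedures}\label{optimal}

It remains to sum over the pairs $(i,j)$. We first obtain Theorem 2 of \cite{Kalyagin_2017}, together with its case of equality.

\begin{teo}\label{general}
For the loss (\ref{loss}) the procedure $\delta^{ou}$ is $w$-unbiased, and
$$
Risk(S,\theta;\delta^{ou})\leq Risk(S,\theta;\delta)
$$
for every $w$-unbiased $\delta$, every $S\in\mathcal{G}$ and every $\theta\in\Omega_S$. Equality holds if and only if $\delta$ and $\delta^{ou}$ agree almost surely on each edge of $S$.
\end{teo}

\noindent
{\bf Proof.} By Theorems \ref{reduction} and \ref{umpu}, $\delta^{ou}$ is $w$-unbiased. By (\ref{loss}),
$$
Risk(S,\theta;\delta)-Risk(S,\theta;\delta^{ou})=
\sum_{i\neq j}\big[b_{i,j}s_{i,j}-a_{i,j}(1-s_{i,j})\big]\big(E_\theta\varphi^*_{i,j}-E_\theta\varphi_{i,j}\big).
$$
Each $\varphi_{i,j}$ is unbiased at level $\alpha_{i,j}$ by Theorem \ref{reduction}. By Theorem \ref{umpu}, the terms with $s_{i,j}=0$ are zero. The terms with $s_{i,j}=1$ are nonnegative, and vanish exactly when $\varphi_{i,j}=\varphi^*_{i,j}$ almost surely. \hfill$\Box$

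\medskip
The numbers of Type I and Type II errors are
$$
Y_I(S,\delta)=\sum_{i\neq j}(1-s_{i,j})\varphi_{i,j},\qquad
Y_{II}(S,\delta)=\sum_{i\neq j}s_{i,j}(1-\varphi_{i,j}).
$$
Counting unordered pairs would halve both numbers and change nothing below. The main theorem of \cite{Kalyagin_2017}, Theorem 3 there, is now a special case.

\begin{teo}
Let $0<\alpha<1$, and take $a_{i,j}=1-\alpha$, $b_{i,j}=\alpha$ in (\ref{loss}). Then for every $w$-unbiased $\delta$, every $S\in\mathcal{G}$ and every $\theta\in\Omega_S$,
$$
(1-\alpha)E_\theta Y_I(S,\delta^{ou})+\alpha E_\theta Y_{II}(S,\delta^{ou})
\leq(1-\alpha)E_\theta Y_I(S,\delta)+\alpha E_\theta Y_{II}(S,\delta).
$$
\end{teo}

\noindent
{\bf Proof.} Here $w(S,\delta)=(1-\alpha)Y_I(S,\delta)+\alpha Y_{II}(S,\delta)$, so the two sides are the risks compared in Theorem \ref{general}. \hfill$\Box$

\section{Concluding remarks}\label{remarks}

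The proof shows that all $w$-unbiased procedures have the same expected number of Type I errors. The whole advantage of $\delta^{ou}$ lies in the Type II errors, and (\ref{identity}) measures it exactly. Two extensions need no further argument. Randomized procedures are covered if $\varphi_{i,j}$ is read as the probability of including the edge $(i,j)$ given the sample. Also, the unbiasedness of the competitor enters only in Step 1, and only near $(0,I)$. Hence $\delta^{ou}$ is optimal at every $\theta\in\Omega$ even among procedures that are required to be $w$-unbiased only in a neighbourhood of this one parameter.

\end{document}
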